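# Reverse KL Guarantees for Surrogate-Driven Lazy Map Inference: Sharp Bounds and the Limits of Sobolev Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy maps are trained by minimizing the reverse Kullback–Leibler (KL) divergence. The main error bound of Cao et al. for LazyDINO concerns the forward divergence: averaged over the data, it is at most $B$, the sum of a parameter reduction error and a latent representation error. We strengthen this theorem so that it controls both divergences. Under the original hypotheses, $B$ also bounds the mean of $\mathrm{fKL}+\log(1+\mathrm{rKL})$, and the logarithm is optimal. If the Jacobian error is bounded by $L$, the mean of $\mathrm{fKL}+\mathrm{rKL}$ is at most $c(L)B$, with an explicit optimal constant, and at most $(1+o(1))B$ as $B\to0$. We also prove a sharp oracle inequality for the trained map, valid for any transport family and without convexity, and a reverse KL bound for parameter reduction that is exact for linear models. All constants are dimension-free. Finally, we show that Sobolev accuracy alone is insufficient. In dimension $r$, every inference rule that sees only the surrogate can incur mean reverse KL error $r/8$, even when the $H^1$ error is exponentially small in $r$.

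**Keywords:** Bayesian inverse problem, variational inference, lazy map, surrogate model, dimension reduction, oracle inequality

## 1. Introduction

We study Bayesian inverse problems in which a parameter $m$ with Gaussian prior $\mu$ is observed through an expensive parameter-to-observable (PtO) map $G$. After whitening the noise, the data and the posterior are
$$
y=G(m)+\zeta,\quad \zeta\sim\mathcal N(0,I_d),\qquad
\frac{d\mu^y}{d\mu}(m)=\frac1{Z^y}\exp\Big(-\tfrac12|y-G(m)|^2\Big).
$$
An amortized method must serve many data sets. We therefore average errors over the marginal law $\gamma$ of $y$.

### 1.1. Lazy maps driven by a ridge surrogate

A reduced basis splits the parameter as $m=(x,z)$, with $x\in\mathbb R^r$. A lazy map [2] transports $x$ and leaves $z$ unchanged. The LazyDINO method of Cao et al. [1] replaces $G(m)$ by a surrogate $g(x)$, fitted offline in an $H^1$ norm [3]. It then trains a lazy map against the surrogate posterior $\tilde\mu^y$. The main posterior error bound [1, Theorem 3.1] is
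$$
\mathbb E_{y\sim\gamma}\,\mathrm{KL}(\mu^y\|\tilde\mu^y)\le B:=\tau+\delta^2. \tag{1}
$$
Here $\tau$ is the trace of the averaged Gauss–Newton Hessian on the discarded subspace, and $\delta$ is the $L^2$ distance from $g$ to the optimal ridge function. Statements from [1] are quoted from its November 2024 arXiv version.

### 1.2. The divergence that training minimizes

The bound (1) concerns the forward divergence (fKL). Training targets the reverse divergence (rKL), which penalizes samples that the true model rejects. Exchanging the two models in (1) does not help, because it replaces $\gamma$ by the law of data simulated from the surrogate.

Cao et al. also bound an rKL optimality gap [1, Corollary 3.3]. That result assumes bounded densities and local strong convexity in the map parameters. It also assumes that the surrogate optimum lies in the region of convexity. We ask what can be guaranteed without such assumptions on the transport family.

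### 1.3. Contributions

**(C1) Both divergences are controlled by the bound in (1).**

- *Surrogate posterior.* Theorem 3.1 adds $\log(1+\mathrm{rKL})$ to the left side of (1) with no new hypothesis. For a bounded Jacobian error it controls the full rKL, with optimal constants.
- *Trained map.* Theorem 3.2 compares the trained map with the best member of an arbitrary family, allowing for inexact optimization.
- *Parameter reduction.* Theorem 3.3 gives an exact error identity and a spectral rKL bound for the optimal lazy approximation.

**(C2) The bounds are sharp, and a further hypothesis is needed for the full rKL.**

- *Sharpness.* Theorem 4.1 shows that the logarithm, the constant $c(L)$ and the oracle inequality cannot be improved.
- *Limits of $H^1$ training.* Theorem 4.2 shows that no inference rule can turn $H^1$ accuracy alone into a dimension-free bound on the mean rKL.

### 1.4. Related works

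#### 1.4.1. Certified dimension reduction

Zahm et al. [4] bound the fKL error of ridge approximations of the likelihood. Cui and Zahm [5] give data-averaged bounds. Their argument and Pythagoras' theorem already yield $B/2$ in (1). This form appears in the recent work of Zhang et al. [8], and we do not claim it as new.

For the optimal reduced likelihood, Li et al. [6] obtain the fKL bound $\frac12\sum_{j>r}\log(1+\lambda_j)$, where $\lambda_j$ are the Hessian eigenvalues. Li, Marzouk and Zahm [7] identify the optimal reduced likelihoods for $\alpha$-divergences. They bound the error for $0<\alpha\le1$, a range that excludes rKL. Theorem 3.3 treats this endpoint on average over the data.

#### 1.4.2. Posterior stability

Stability estimates for fixed data have constants that deteriorate as the evidence becomes small [9, 10]. Srivastava et al. [11] separate variational error from surrogate error under stability assumptions on the posterior. Our bounds need neither a lower bound on the evidence nor a functional inequality for the posterior.

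#### 1.4.3. Information inequalities

We use Talagrand's transport inequality [15] and the duality between entropy bounds and exponential integrability, as in [16]. The proof of Theorem 3.3 uses lautum information [12], its symmetrization with mutual information [13], and the variational bound of Barber and Agakov [14]. The penalty in Proposition 3.4 follows the idea of pessimism in offline reinforcement learning [18].

### 1.5. Notation and outline

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm, and $t_+=\max(t,0)$. Section 2 describes the setting. Sections 3 and 4 state the upper and lower bounds, and Section 5 concludes. All proofs are in the appendices.

## 2. Lazy map variational inference with a ridge surrogate

### 2.1. Subspace decomposition

Let $\mu$ be a centered Gaussian measure on a separable Hilbert space, with Cameron–Martin space $H$. An $H$-orthonormal reduced basis defines a rank-$r$ projector $\mathcal P$ and coordinates $m=(x,z)$. In these coordinates $\mu=\pi\otimes\mu_\perp$, where $\pi=\mathcal N(0,I_r)$. The hypotheses of (1) are in force throughout.

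**Assumption 2.1 (PtO map and surrogate).** The map $G$ belongs to the Gaussian Sobolev space $H^1_\mu$, and $g\in L^2(\pi;\mathbb R^d)$.

The surrogate posterior is $d\tilde\mu^y\propto\exp(-\frac12|y-g(x)|^2)\,d\mu$. With $\mathbb E_z$ denoting integration against $\mu_\perp$, define
$$
g_{\rm opt}(x)=\mathbb E_zG(x,z),\qquad v(x)=\mathbb E_z|G(x,z)-g_{\rm opt}(x)|^2,\qquad s(x)^2=\mathbb E_z|G(x,z)-g(x)|^2 .
$$
Let $\mathcal H(x)=\mathbb E_z[D_zG^*D_zG]$, where $D_z$ is the derivative along $(I-\mathcal P)H$. The two terms in (1) are
$$
\tau=\mathbb E_\pi\operatorname{Tr}\mathcal H(x),\qquad \delta=\|g-g_{\rm opt}\|_\pi .
$$
If $\mathcal P$ projects onto the leading eigenvectors of $\mathbb E_\mu[DG^*DG]$, then $\tau=\sum_{j>r}\lambda_j$. The Gaussian Poincaré inequality in $z$ gives
$$
\mathbb E_\pi v\le\tau,\qquad \varepsilon^2:=\mathbb E_\mu|G-g|^2=\mathbb E_\pi v+\delta^2\le B. \tag{2}
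$$

### 2.2. The variational objective

We call a probability measure *lazy* if it has the form $q=q_r\otimes\mu_\perp$. The pushforward of $\mu$ by a lazy map is lazy, and so is $\tilde\mu^y$. For such a measure,
$$
\mathrm{KL}(q\|\mu^y)=\mathrm{KL}(q_r\|\pi)+\tfrac12\mathbb E_{q_r}\big[|y-g_{\rm opt}|^2+v\big]+\log Z^y. \tag{3}
$$
An *inference rule* is a Markov kernel $y\mapsto q^y$. Its risk is
$$
\mathcal R(q)=\mathbb E_\gamma\,\mathrm{KL}(q^y\|\mu^y).
$$

**Remark.** The term $v$ in (3) is absent from [1, Proposition 2.1]. It affects the minimizer unless $v$ is constant. We retain it and do not use that proposition.

### 2.3. Growth of the surrogate error

Some results require the following additional condition.

**Assumption 2.2 (Error growth).** There is $L\ge0$ such that every probability measure $\nu\ll\pi$ satisfies
$$
\|s\|_\nu\le\sqrt B+L\sqrt{2\,\mathrm{KL}(\nu\|\pi)}
$$
whenever the divergence is finite.

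**Proposition 2.3.** *Assumption 2.2 holds in each of the following cases.*

1. *The function $s$ is $L$-Lipschitz. This is so if the latent Jacobian error satisfies $\|\nabla_xG-\nabla g\|_{\rm op}\le L$ almost everywhere, with derivatives taken in the weak sense.*
2. *The function $s$ is bounded by $\sqrt2L$.*

*Moreover, it holds for some finite $L$ if and only if $\mathbb E_\pi e^{cs^2}<\infty$ for some $c>0$.*

The constant $L$ need not be small. The second case covers any bounded PtO map, once the surrogate output is projected onto a closed ball containing the range of $G$. This projection does not increase $\delta$.

## 3. Error analysis in the reverse divergence

### 3.1. The surrogate posterior

Write $\mathsf F(y)=\mathrm{KL}(\mu^y\|\tilde\mu^y)$ and $\mathsf R(y)=\mathrm{KL}(\tilde\mu^y\|\mu^y)$.

**Theorem 3.1 (Posterior approximation in both divergences).**

*(a) Under Assumption 2.1 alone,*
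$$
\mathbb E_\gamma\big[\mathsf F+\log(1+\mathsf R)\big]\le\frac B2+\log\Big(1+\frac B2\Big)\le B .
$$

*(b) If Assumption 2.2 also holds, then*
$$
\mathbb E_\gamma[\mathsf F+\mathsf R]\le c(L)\,B,\qquad c(L)=\frac12\max_{a^2+b^2=1}\big[a^2+(1+b+La)^2\big].
$$

*(c) Suppose that $G-g$ is $L$-Lipschitz along $H$ and that $0<B\le\frac12$. Then, with $C_L$ depending only on $L$,*
$$
\mathbb E_\gamma\mathsf R\le\Big(\frac12+\frac{C_L}{\sqrt{\log(1/B)}}\Big)B,\qquad
\mathbb E_\gamma[\mathsf F+\mathsf R]\le\Big(1+\frac{C_L}{\sqrt{\log(1/B)}}\Big)B .
$$

The proof is in Appendix B. Part (a) contains (1). It also gives $\gamma(\mathsf R>t)\le B/\log(1+t)$ for every square-integrable surrogate. In part (b), $c(0)=2$ and $c(L)\le(2+L)^2/2$. Part (c) shows that (1), with its original constant, holds asymptotically for the sum of the two divergences. The Jacobian error only has to stay bounded.

### 3.2. The trained lazy map

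A parametrized family need not contain $\tilde\mu^y$, and training may stop early. To account for both effects, set
$$
\Psi_B(t)=\max_{a^2+b^2\le t^2}\sqrt{a^2+(\sqrt B+b+La)^2},\qquad \kappa=\frac{L+\sqrt{L^2+4}}2\le1+L .
$$

**Theorem 3.2 (Oracle inequality).** *Let Assumption 2.2 hold. Let $\hat q$ and $q$ be lazy inference rules such that, for some $\eta\ge0$,*
$$
\mathbb E_\gamma\mathrm{KL}(\hat q^y\|\tilde\mu^y)\le\mathbb E_\gamma\mathrm{KL}(q^y\|\tilde\mu^y)+\eta. \tag{4}
$$
*Then*
$$
\sqrt{2\mathcal R(\hat q)}\le\Psi_B\Big(\sqrt{\Psi_B\big(\sqrt{2\mathcal R(q)}\big)^2+2\eta}\Big). \tag{5}
$$
*In particular,*
$$
\sqrt{\mathcal R(\hat q)}\le\kappa^2\sqrt{\mathcal R(q)}+(1+\kappa)\sqrt{B/2}+\kappa\sqrt\eta. \tag{6}
$$

Suppose $\hat q$ minimizes the surrogate objective over a family of lazy maps, up to a mean error $\eta$. Then (4) holds for every rule $q$ with values in that family, including one trained with the true PtO map. The three terms in (6) measure the expressiveness of the family, the surrogate error, and the optimization error. The $L^2$ error enters additively, while the Jacobian error sets the factor $\kappa^2$, which tends to one as $L\to0$.

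### 3.3. The optimal lazy approximation and a penalized surrogate

The next two results need only Assumption 2.1. By (3), the rKL minimizer over all lazy measures is
$$
d\mu_*^y\propto\exp\big(-\tfrac12|y-g_{\rm opt}(x)|^2-\tfrac12v(x)\big)\,d\mu .
$$

**Theorem 3.3 (Parameter reduction error).** *We have*
$$
\mathbb E_\gamma\big[\mathrm{KL}(\mu^y\|\mu_*^y)+\mathrm{KL}(\mu_*^y\|\mu^y)\big]=\mathbb E_\pi v\le\tau, \tag{7}
$$
$$
\mathcal R(\mu_*)\le\tau-\tfrac12\mathbb E_\pi\log\det\big(I+\mathcal H(x)\big). \tag{8}
$$
*If $G$ is affine and $\mathcal P$ is the leading spectral projector, both inequalities are equalities, and*
$$
\mathcal R(\mu_*)=\sum_{j>r}\big[\lambda_j-\tfrac12\log(1+\lambda_j)\big].
$$

The proof is in Appendix C. In the affine case, $\mu_*^y$ is the surrogate posterior for $g=g_{\rm opt}$. Hence the leading constants $\frac12$ and $1$ in Theorem 3.1(c) are optimal for every $L>0$.

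For an inexact surrogate, a known pointwise error bound can replace Assumption 2.2.

**Proposition 3.4 (Penalized surrogate).** *Let $w\in L^1(\pi)$ satisfy $w\ge s^2/2$, and let $d\tilde\mu_w^y\propto e^{-w}d\tilde\mu^y$. Then*
$$
\mathbb E_\gamma\big[2\,\mathrm{KL}(\mu^y\|\tilde\mu_w^y)+\mathrm{KL}(\tilde\mu_w^y\|\mu^y)\big]\le B+2\,\mathbb E_\pi w .
$$
*For $w=s^2/2$, the right side is at most $2B$.*

## 4. Lower bounds

### 4.1. Sharpness of the error analysis

In the next theorem, the parameter and the data are scalar and $\mathcal P=I$.

**Theorem 4.1 (Sharpness).**

*(a) Let $\varphi\ge0$ be nondecreasing with $\varphi(t)/\log t\to\infty$. For every $B_0>0$, the supremum of $\mathbb E_\gamma\varphi(\mathsf R)$ over problems with $B\le B_0$ is infinite.*

*(b) For every $L\ge0$, the supremum of $\mathbb E_\gamma\mathsf R/B$ over problems with nonzero $L$-Lipschitz error $G-g$ equals $c(L)$.*

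*(c) For every $L\ge0$ and $\omega>0$, there is a sequence of problems with $L$-Lipschitz error and families of two translations with the following property. A member $q$ of the family and the exact surrogate minimizer $\hat q$ satisfy*
$$
2\mathcal R(q)/B\to\omega^2,\qquad 2\mathcal R(\hat q)/B\to\Psi_1(\Psi_1(\omega))^2 .
$$

*(d) Suppose $g=0$ and Assumption 2.2 fails for every $L$. Then, for every $\eta>0$, the risk is unbounded over rules with $\mathbb E_\gamma\mathrm{KL}(q^y\|\tilde\mu^y)\le\eta$.*

Since $\Psi_B(t)=\sqrt B\,\Psi_1(t/\sqrt B)$, part (c) gives asymptotic equality in (5) with $\eta=0$. The examples for (b) and (c) have $B\to\infty$, which is consistent with Theorem 3.1(c).

### 4.2. Sobolev accuracy does not control the mean reverse divergence

**Theorem 4.2 (Limits of $H^1$ training).**

*(a) Let $G(x)=e^x$ on $\mathbb R$. Let $g_b$ equal $G$ on $(-\infty,b]$ and continue along its tangent line. Then $g_b\to G$ in $H^1_\pi$ as $b\to\infty$, but $\mathbb E_\gamma\mathsf R=\infty$ for every $b$.*

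*(b) Let $\mu=\mathcal N(0,I_r)$, $d=r$, $\mathcal P=I$ and $g(x)=x$, with $r$ larger than an absolute constant. For every inference rule $q$ there is a PtO map $G$ such that*
$$
\|G-g\|_{H^1_\mu}^2\le e^{-r/1000}\qquad\text{and}\qquad\mathcal R(q)\ge r/8 .
$$

In part (b), the surrogate posterior has exponentially small mean fKL by (1). Returning the prior has risk $O(r)$, by (7) with no retained directions. Thus, in worst-case mean rKL, no use of the surrogate improves on ignoring the data by more than a constant factor. Both theorems are proved in Appendix D.

## 5. Conclusion

The quantity that bounds the forward error of a ridge surrogate also bounds its reverse error. Without further assumptions the control is logarithmic, and no faster-growing function can be used. Under a growth condition on the error it is linear, and it extends to trained maps from any family.

The growth condition cannot be inferred from a small $H^1$ loss. It can be supplied by Lipschitz or range bounds on the model and the surrogate, or replaced by a pointwise error penalty. We have not determined the optimal remainder in Theorem 3.1(c).

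## Appendix A. Joint laws and change of model

We repeatedly use the chain rule for KL and the entropy inequality
$$
\mathbb E_Q f\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f. \tag{A.1}
$$
For bounded $f$, equality holds when $dQ\propto e^f dP$.

Let $\mathbb P$ and $\tilde{\mathbb P}$ be the joint laws of $(m,y)$ under the true and surrogate models. Their data marginals are $\gamma$ and $\tilde\gamma$. With $\Delta=g-G$,
$$
\ell:=\log\frac{d\tilde{\mathbb P}}{d\mathbb P}=\tfrac12|\Delta|^2+\langle\Delta,y-g\rangle=-\tfrac12|\Delta|^2+\langle\Delta,y-G\rangle .
$$
Thus $\ell$ under $\tilde{\mathbb P}$ and $-\ell$ under $\mathbb P$ both have the law of
$$
\xi=\tfrac12|\Delta(m)|^2+|\Delta(m)|N, \tag{A.2}
$$
where $m\sim\mu$ and $N\sim\mathcal N(0,1)$ are independent. Both divergences between the joint laws therefore equal $\varepsilon^2/2$. Put $k=\mathrm{KL}(\gamma\|\tilde\gamma)$. As in [5], the chain rule gives
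$$
\mathbb E_\gamma\mathsf F=\varepsilon^2/2-k,\qquad\mathbb E_{\tilde\gamma}\mathsf R\le\varepsilon^2/2. \tag{A.3}
$$
For a rule $q$, let $\mathbb Q(dm,dy)=\gamma(dy)\,q^y(dm)$. Then
$$
\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathcal R(q),\qquad\mathrm{KL}(\mathbb Q\|\tilde{\mathbb P})=k+\mathbb E_\gamma\mathrm{KL}(q^y\|\tilde\mu^y). \tag{A.4}
$$

**Lemma A.1 (Change of model).** *Let $q$ be lazy, let $\nu$ be the $x$-marginal of $\mathbb Q$, and suppose $a^2:=2\,\mathrm{KL}(\nu\|\pi)$ is finite. There are $b,\tilde b\in[0,\infty]$ such that*
$$
2\,\mathrm{KL}(\mathbb Q\|\mathbb P)=a^2+b^2,\qquad2\,\mathrm{KL}(\mathbb Q\|\tilde{\mathbb P})=a^2+\tilde b^2,
$$
$$
b\le\tilde b+\|s\|_\nu,\qquad\tilde b\le b+\|s\|_\nu .
$$

*Proof.* Under $\mathbb Q$, the variable $z$ has law $\mu_\perp$ and is independent of $(x,y)$. Let $Q_x$ be the conditional law of $y$ given $x$, and put
$$
\beta_x(u)^2=2\,\mathrm{KL}(Q_x\|\mathcal N(u,I)).
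$$
The chain rule gives the two identities with
$$
b=\|\beta_x(G(x,z))\|_{\nu\otimes\mu_\perp},\qquad\tilde b=\|\beta_x(g(x))\|_\nu .
$$
If $\beta_x$ is finite at one point, then $Q_x$ has a finite second moment and a mean $\bar y$. In that case $\beta_x(u)^2=\beta_x(\bar y)^2+|u-\bar y|^2$. Hence $\beta_x$ is either identically infinite or $1$-Lipschitz. Minkowski's inequality completes the proof. ∎

By data processing, $a$ is finite whenever either divergence in (A.4) is finite.

*Proof of Proposition 2.3.* If $s$ is $L$-Lipschitz, Minkowski's inequality under an optimal coupling gives $\|s\|_\nu\le\varepsilon+LW_2(\nu,\pi)$. Now apply Talagrand's inequality $W_2(\nu,\pi)^2\le2\,\mathrm{KL}(\nu\|\pi)$ [15]. The Jacobian bound makes $\Delta(\cdot,z)$ $L$-Lipschitz for almost every $z$. Taking $L^2(\mu_\perp)$ norms shows that $s$ is $L$-Lipschitz as well.

If $s\le\sqrt2L$, put $\rho=d\nu/d\pi$. Since the squared Hellinger distance is at most the KL divergence,
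$$
\|s\sqrt\rho\|_\pi\le\varepsilon+\sqrt2L\|\sqrt\rho-1\|_\pi\le\varepsilon+L\sqrt{2\,\mathrm{KL}(\nu\|\pi)}.
$$

Next suppose $\mathbb E_\pi e^{cs^2}<\infty$. We may assume $\varepsilon>0$. There are $C,\theta_0>0$ such that $\log\mathbb E_\pi e^{\theta(s^2-\varepsilon^2)}\le C\theta^2$ for $0\le\theta\le\theta_0$. Let $a=\sqrt{2\,\mathrm{KL}(\nu\|\pi)}>0$ and apply (A.1) with $\theta=\min(a,\theta_0)$. This gives
$$
\|s\|_\nu^2\le\varepsilon^2+C'(a+a^2)\le(\varepsilon+La)^2
$$
for a sufficiently large $L$ independent of $\nu$.

For the converse, we prove that for any $\eta,M>0$,
$$
\sup_{\mathrm{KL}(\nu\|\pi)\le\eta}\mathbb E_\nu s^2\le M\quad\Longrightarrow\quad\mathbb E_\pi e^{\eta s^2/M}\le e^\eta. \tag{A.5}
$$
If $K=\mathrm{KL}(\nu\|\pi)\in(\eta,\infty)$, apply the premise to $(\eta/K)\nu+(1-\eta/K)\pi$. This yields $\mathbb E_\nu s^2\le MK/\eta$. Consequently $(\eta/M)\mathbb E_\nu s^2\le\eta+\mathrm{KL}(\nu\|\pi)$ for every $\nu$. Apply the equality case of (A.1) to truncations of $\eta s^2/M$ and use monotone convergence. ∎

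## Appendix B. Proofs of Theorems 3.1 and 3.2 and Proposition 3.4

### B.1. Theorem 3.1(a) and (b)

By (A.1) and (A.3),
$$
\mathbb E_\gamma\log(1+\mathsf R)\le k+\log(1+\varepsilon^2/2).
$$
Adding $\mathbb E_\gamma\mathsf F=\varepsilon^2/2-k$ and using (2) proves (a).

For (b), apply Lemma A.1 with $q^y=\tilde\mu^y$. By (A.3) and (A.4), $a^2+\tilde b^2=2k\le B$. Moreover,
$$
2\,\mathbb E_\gamma[\mathsf F+\mathsf R]=\varepsilon^2-\tilde b^2+b^2\le B-\tilde b^2+(\tilde b+\sqrt B+La)^2 .
$$
The right side increases with $\tilde b$, so we may replace $\tilde b$ by $\sqrt{B-a^2}$. It then equals $a^2+(\sqrt B+\tilde b+La)^2$ with $a^2+\tilde b^2=B$. This is at most $2c(L)B$. ∎

### B.2. Theorem 3.1(c)

We may assume $L\ge1$. Put
$$
\theta=\frac1{8L^2},\qquad M=\mathbb E\big[|\xi|^3e^{\theta|\xi|}\big],
$$
with $\xi$ as in (A.2). We first show that changing the data law from $\tilde\gamma$ to $\gamma$ costs at most $17M/\theta$. We then estimate $M$.

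*Step 1: changing the data law.* Write $\tilde{\mathbb E}$ for expectation under $\tilde{\mathbb P}$. Let $\Lambda=e^{-\ell}$ and $\bar\Lambda=\tilde{\mathbb E}[\Lambda\mid y]=d\gamma/d\tilde\gamma$. Bayes' rule and (A.3) give
$$
\mathsf R=\tilde{\mathbb E}[\ell\mid y]+\log\bar\Lambda,\qquad
\mathbb E_\gamma\mathsf R\le\varepsilon^2/2+\tilde{\mathbb E}\big[(\bar\Lambda-1)_+\mathsf R\big].
$$
The function $h(u)=u(\log u)_+^3$ is convex. Jensen's inequality and (A.2) imply
$$
\tilde{\mathbb E}h(\bar\Lambda)\le\tilde{\mathbb E}h(\Lambda)=\mathbb E\xi_+^3\le M .
$$

On $\{1<\bar\Lambda\le2\}$, use $\mathsf R\le\tilde{\mathbb E}[\psi\mid y]$, where $\psi=e^{-\ell}-1+\ell\ge0$. We have

- $\psi\le\ell^2$ when $|\ell|\le1$;
- $\psi\le\ell^3$ when $\ell>1$;
- $\psi\le h(\Lambda)$ when $\ell<-1$.

On this event we also have $(\bar\Lambda-1)\ell^2\le(\bar\Lambda-1)^3+|\ell|^3$ and $(\bar\Lambda-1)^3\le4h(\bar\Lambda)$. Therefore
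$$
(\bar\Lambda-1)\psi\le4h(\bar\Lambda)+|\ell|^3+h(\Lambda),
$$
and the event contributes at most $6M$.

On $\{\bar\Lambda>2\}$, we have $\bar\Lambda\le4h(\bar\Lambda)$ and $\bar\Lambda\log\bar\Lambda\le3h(\bar\Lambda)$. When $\ell>1$, apply Young's inequality $ut\le u\log u+e^t$ with $u=\bar\Lambda$ and $t=\theta\ell$. For all $\ell$ we obtain
$$
\begin{aligned}
\bar\Lambda(\ell+\log\bar\Lambda)&\le\bar\Lambda+(1+\theta^{-1})\bar\Lambda\log\bar\Lambda+\theta^{-1}e^{\theta\ell}\mathbf 1_{\ell>1}\\
&\le\theta^{-1}\big(10h(\bar\Lambda)+|\ell|^3e^{\theta|\ell|}\big).
\end{aligned}
$$
Since $(\bar\Lambda-1)\mathsf R\le\bar\Lambda\mathsf R$, this event contributes at most $11M/\theta$. Hence
$$
\mathbb E_\gamma\mathsf R\le B/2+17M/\theta. \tag{B.1}
$$

*Step 2: the third moment.* Let $f=|\Delta|$. We have $|\xi|\le f(1+f)(1+|N|)$ and $|\xi|\le f^2+N^2/2$. Integrating over $N$ gives
$$
M\le C_L\,\mathbb E_\mu\big[f^3e^{f^2/(6L^2)}\big]. \tag{B.2}
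$$

Set $u=(\log(1/B))^{-1/2}$ and $p=B/u^2\le1/e$. Markov's inequality gives $\mu(f>u)\le p$. Let $\Phi$ be the standard normal distribution function, and define $\beta>0$ by $1-\Phi(\beta)=p$. The product $\beta u$ is continuous and positive for $0<B\le\frac12$, and it tends to $\sqrt2$ as $B\to0$. Thus $1/\beta\le Cu$ for an absolute constant $C$. Note also that $u\le2$.

The Gaussian isoperimetric inequality [17] states that if $\mu(S)\ge\Phi(\beta)$, then the enlargement of $S$ by an $H$-ball of radius $t$ has measure at least $\Phi(\beta+t)$. Apply it to $S=\{f\le u\}$. For $T=(f-u)_+/L$ and $t\ge0$, it gives
$$
\mu(T>t)\le1-\Phi(\beta+t)\le p\,e^{-\beta t-t^2/2}.
$$

The set $\{f\le u\}$ contributes at most $CuB$ to the expectation in (B.2). On its complement, the integrand is at most $C_L\phi(T)$, where $\phi(t)=(u^3+t^3)e^{t^2/3}$. Since $\phi'(t)\le C(t^2+u^3)e^{t^2/2}$,
$$
\mathbb E\big[\phi(T)\mathbf 1_{f>u}\big]\le pu^3+Cp\int_0^\infty(t^2+u^3)e^{-\beta t}\,dt\le C'pu^3=C'uB .
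$$
Thus $M\le C_LuB$. Together with (B.1) and $\mathbb E_\gamma\mathsf F\le B/2$, this proves (c). ∎

### B.3. Theorem 3.2

We may assume $\mathcal R(q)<\infty$. For a lazy rule $q$, write
$$
t(q)^2=2\,\mathrm{KL}(\mathbb Q\|\mathbb P),\qquad\tilde t(q)^2=2\,\mathrm{KL}(\mathbb Q\|\tilde{\mathbb P}).
$$
Lemma A.1 and Assumption 2.2 give
$$
\tilde t(q)\le\Psi_B(t(q)),\qquad t(\hat q)\le\Psi_B(\tilde t(\hat q)).
$$
By (4) and (A.4), $\tilde t(\hat q)^2\le\tilde t(q)^2+2\eta$. Since $\Psi_B$ is nondecreasing, (5) follows.

The linear map $(a,b)\mapsto(a,La+b)$ has norm $\kappa$. Hence $\Psi_B(t)\le\kappa t+\sqrt B$, which gives (6). ∎

### B.4. Proposition 3.4

Let $\tilde\gamma_w$ be the data marginal of the subprobability measure $e^{-w}\tilde{\mathbb P}$. Put $k_w=\mathbb E_\gamma\log(d\gamma/d\tilde\gamma_w)\ge0$. The chain rule gives
$$
\mathbb E_\gamma\mathrm{KL}(\mu^y\|\tilde\mu_w^y)+k_w=\varepsilon^2/2+\mathbb E_\pi w. \tag{B.3}
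$$
For $q^y=\tilde\mu_w^y$, we have $d\mathbb Q/d\tilde{\mathbb P}=e^{-w}\,d\gamma/d\tilde\gamma_w$. Therefore $\mathrm{KL}(\mathbb Q\|\tilde{\mathbb P})+\mathbb E_\nu w=k_w$. Lemma A.1 and $s^2\le2w$ yield
$$
2\mathcal R(q)\le a^2+2\tilde b^2+2\|s\|_\nu^2\le4\,\mathrm{KL}(\mathbb Q\|\tilde{\mathbb P})+4\,\mathbb E_\nu w=4k_w .
$$
Substitute $\mathcal R(q)\le2k_w$ into twice (B.3). ∎

## Appendix C. Proof of Theorem 3.3

The main step is a lower bound on mutual information that complements the log-determinant upper bound of [6].

**Lemma C.1.** *Let $z\sim\mu_\perp$ and $y=F(z)+\zeta$, where $F\in H^1_{\mu_\perp}$. Put $\mathcal H=\mathbb E[DF^*DF]$ and $V=\mathbb E|DF-\mathbb EDF|^2$. Then the mutual information $\mathcal I$ of $z$ and $y$ and the variance of $F$ satisfy*
$$
2\mathcal I\ge\log\det(I+\mathcal H)-V,\qquad\mathbb E|F-\mathbb EF|^2\le\operatorname{Tr}\mathcal H-V/2 .
$$

*Proof.* Subtract the mean and write $F=Az+\rho$, where $A=\mathbb EDF$. Choose orthonormal input and output coordinates from a singular value decomposition of $A$. Then $(Az)_i=a_iz_i$ for $1\le i\le n$, with $0<a_1\le\dots\le a_n$, and the other outputs of $A$ vanish. Index the coordinates in $\ker A$ by a separate set $J_0$, and put $a_j=0$ for $j\in J_0$.

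In the orthonormal Hermite basis, $\rho_i=\sum_{|\alpha|\ge2}\rho_{i\alpha}h_\alpha$. Hence
$$
V=\sum_{i,\alpha}|\alpha|\rho_{i\alpha}^2,\qquad\mathcal H=A^*A+\mathbb E[D\rho^*D\rho].
$$
The variance bound follows from $\mathbb E|\rho|^2\le V/2$.

For $i\le n$, define
$$
\rho_i^-=\mathbb E[\rho_i\mid z_{J_0},z_1,\dots,z_{i-1}],\qquad\rho_i^+=\rho_i-\rho_i^- .
$$
Construct a kernel $Q^y$ by drawing $z_{J_0}$ from the prior and then, successively for $i=1,\dots,n$,
$$
z_i\sim\mathcal N\Big(\frac{a_i(y_i-\rho_i^-)}{1+a_i^2},\ \frac1{1+a_i^2}\Big).
$$
Nonnegativity of KL gives $\mathcal I\ge\mathbb E\log(dQ^y/d\mu_\perp)(z)$ under the true joint law [14]. Substituting $y_i=a_iz_i+\rho_i+\zeta_i$, twice this logarithm becomes
$$
\sum_{i\le n}\Big[\log(1+a_i^2)+z_i^2-\frac{(z_i-a_i\zeta_i-a_i\rho_i^+)^2}{1+a_i^2}\Big].
$$
The variables $z_i$, $\zeta_i$ and $\rho_i^+$ are orthogonal in $L^2$. Thus
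$$
2\mathcal I\ge\sum_{i\le n}\log(1+a_i^2)-\sum_{i\le n}\frac{a_i^2}{1+a_i^2}\,\mathbb E(\rho_i^+)^2. \tag{C.1}
$$
On the other hand, concavity of the log-determinant gives
$$
\log\det(I+\mathcal H)\le\sum_{i\le n}\log(1+a_i^2)+\sum_{i,\alpha}\rho_{i\alpha}^2\sum_j\frac{\alpha_j}{1+a_j^2}. \tag{C.2}
$$

Subtract (C.1) from (C.2) and consider the coefficient of $\rho_{i\alpha}^2$. If this Hermite term does not occur in $\rho_i^+$, or if $i>n$, the coefficient is at most $|\alpha|$. Otherwise $\alpha_j\ge1$ for some $j$ with $i\le j\le n$. The ordering of the singular values then gives
$$
\frac{a_i^2}{1+a_i^2}+\frac1{1+a_j^2}\le1,
$$
so the coefficient is again at most $|\alpha|$. Summing gives $\log\det(I+\mathcal H)-2\mathcal I\le V$. ∎

*Proof of Theorem 3.3.* Let $Z_*^y$ be the normalizing constant of $\mu_*^y$. By (3), $\mathrm{KL}(\mu_*^y\|\mu^y)=\log(Z^y/Z_*^y)$. Directly from the densities,
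$$
\mathrm{KL}(\mu^y\|\mu_*^y)=\tfrac12\mathbb E_{\mu^y}\big[|y-g_{\rm opt}|^2-|y-G|^2+v\big]-\log(Z^y/Z_*^y).
$$
Adding the two divergences and averaging over $y$ proves (7).

For (8), compare $\mu_*^y$ with the lazy measure that has the same $x$-marginal as $\mu^y$. Let $P_x$ be the true conditional law of $(z,y)$ given $x$, and let $\gamma_x$ be its data marginal. The chain rule gives
$$
\mathcal R(\mu_*)\le\mathbb E_\pi\,\mathrm{KL}(\mu_\perp\otimes\gamma_x\|P_x).
$$
Let $\mathcal I_x=\mathrm{KL}(P_x\|\mu_\perp\otimes\gamma_x)$. When these two conditional divergences are added, the terms involving the density of $\gamma_x$ cancel. With $z'$ an independent copy of $z$, we obtain
$$
\mathrm{KL}(\mu_\perp\otimes\gamma_x\|P_x)+\mathcal I_x=\tfrac12\mathbb E|G(x,z)-G(x,z')|^2=v(x).
$$
For almost every $x$, Lemma C.1 applies to $G(x,\cdot)$. Its two inequalities give
$$
v(x)-\mathcal I_x\le\operatorname{Tr}\mathcal H(x)-\tfrac12\log\det(I+\mathcal H(x)),
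$$
which proves (8).

For affine $G$ we have $v=\tau$, and the posterior factorizes in the Hessian eigenbasis. Its $j$th factor is $\mathcal N(m_j,(1+\lambda_j)^{-1})$, with $\mathbb E_\gamma m_j^2=\lambda_j/(1+\lambda_j)$. Replacing this factor by $\mathcal N(0,1)$ costs $\lambda_j-\frac12\log(1+\lambda_j)$ in mean rKL. Sum over $j>r$. ∎

## Appendix D. Proofs of the lower bounds

Data processing gives, for any event $S$,
$$
\mathsf R(y)\ge\tilde\mu^y(S)\log\frac1{\mu^y(S)}-\log2. \tag{D.1}
$$
For a unit vector $\theta$, the residual $\langle\theta,y-G(m)\rangle$ is standard normal under $\mathbb P$. By (A.1) and (A.4),
$$
\mathcal R(q)\ge\tfrac14\mathbb E_{\mathbb Q}\langle\theta,y-G(m)\rangle^2-\tfrac12\log2. \tag{D.2}
$$

### D.1. Theorem 4.1

*(a)* For large $n$, take disjoint half-lines $S_1$ and $S_2$ with
$$
\pi(S_1)=p=\frac{B_0}{4n^2},\qquad\pi(S_2)=e^{-n^2/4}.
$$
Put $g=n\mathbf 1_{S_2}$. Let $G$ equal $n$ on $S_1$, equal $e^{n^2/9}$ on $S_2$, and vanish elsewhere except on two short linear transitions. Then $G\in H^1_\pi$. For large $n$ and sufficiently short transitions, $B\le B_0$.

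The event $|y-n|\le1$ has $\gamma$-probability at least $p/2$. Uniformly on this event, $\tilde\mu^y(S_2)\to1$ and $Z^y\ge p/2$. Therefore
$$
-\log\mu^y(S_2)\ge\tfrac12(e^{n^2/9}-n-1)^2-\log(2/p).
$$
By (D.1), $\mathsf R(y)\ge e^{n^2/5}$ there for large $n$. Hence
$$
\mathbb E_\gamma\varphi(\mathsf R)\ge\frac{B_0\,\varphi(e^{n^2/5})}{8n^2}\longrightarrow\infty .
$$

*(b)* Fix $a>0$ and $b\ge0$ with $a^2+b^2<1$. Prescribe $g-G=n+Lx_+$, so that $B=n^2(1+o(1))$. Set $G=0$ on $(-\infty,na]$ and $g=-nb$ on $S=[na+e^{-n^2},\infty)$. Interpolate $G$ linearly in between. Then $G$ is Lipschitz.

For $|y|\le\sqrt n$, the three regions have the following unnormalized surrogate posterior masses:

- at most $e^{-(n-\sqrt n)^2/2}$ on $(-\infty,na]$;
- at most $e^{-n^2}$ on the transition;
- $e^{-n^2(a^2+b^2)/2+o(n^2)}$ on $S$.

Thus $\tilde\mu^y(S)\to1$ uniformly. On $S$ we have $G\le-n(1+b+La)$, and $Z^y\ge\frac12e^{-y^2/2}$. Consequently
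$$
-\log\mu^y(S)\ge\tfrac12n^2\big[a^2+(1+b+La)^2\big]-o(n^2).
$$
Since $\gamma(|y|\le\sqrt n)\to1$, (D.1) gives
$$
\liminf_n\mathbb E_\gamma\mathsf R/B\ge\tfrac12\big[a^2+(1+b+La)^2\big].
$$
The supremum over $(a,b)$ is $c(L)$. Theorem 3.1(b) gives the matching upper bound.

*(c)* Choose $a_i>0$ and $b_i\ge0$, and put $c_i=1+b_i+La_i$, subject to
$$
a_1^2+b_1^2=\omega^2,\qquad a_2^2+b_2^2<a_1^2+c_1^2 .
$$
By continuity, $a_2^2+c_2^2$ can be made arbitrarily close to $\Psi_1(\Psi_1(\omega))^2$. Let $\chi$ be a smooth compactly supported function equal to one on $[-1,1]$. Define
$$
G(x)=nb_1\chi\Big(\frac{x+na_1}{\sqrt n}\Big)-nc_2\chi\Big(\frac{x-na_2}{\sqrt n}\Big),\qquad g=G+n+L|x| .
$$
Take the family consisting of $q_1=\mathcal N(-na_1,1)$ and $q_2=\mathcal N(na_2,1)$.

As $n\to\infty$, we have $B/n^2\to1$ and $\mathbb E_\gamma y^2\to1$. For large $n$, $-y^2/2-\log2\le\log Z^y\le0$. The pair $(G,g)/n$ tends to $(b_1,c_1)$ in $L^2(q_1)$ and to $(-c_2,-b_2)$ in $L^2(q_2)$. Formula (3) now gives $2\mathcal R(q_1)/n^2\to\omega^2$.

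For $|y|\le\sqrt n$, omit the common normalizing constant from the two surrogate objectives and multiply them by $2/n^2$. They converge uniformly to $a_1^2+c_1^2$ and $a_2^2+b_2^2$. The surrogate therefore selects $q_2$ for these data. By (3),
$$
\liminf_n2\mathcal R(\hat q)/n^2\ge a_2^2+c_2^2 .
$$
A diagonal choice of parameters, together with the upper bound (5), proves the claim.

*(d)* Here $\tilde\mu^y=\pi$ and $s=|G|$. By Proposition 2.3 and (A.5), $\|G\|_\nu$ is unbounded over measures with $\mathrm{KL}(\nu\|\pi)\le\eta$. Take $q^y=\nu$ in (D.2) and use $\mathbb E_\gamma y^2<\infty$. ∎

### D.2. Theorem 4.2

*(a)* Since $0\le g_b,g_b'\le e^x$, dominated convergence gives $g_b\to G$ in $H^1_\pi$.

Fix $b$, put $\alpha=e^b$, and let $y\to\infty$. On $(b,\infty)$, the surrogate posterior is proportional to a Gaussian density with fixed variance and mean $\alpha y/(1+\alpha^2)+O(1)$. Its unnormalized mass there is $\exp(-y^2/(2+2\alpha^2)+O(y))$. The remaining mass is at most $e^{-(y-\alpha)^2/2}$. Hence, with $c=\alpha/(2+2\alpha^2)$,
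$$
\tilde\mu^y([cy,\infty))\to1 .
$$
Since $Z^y\ge\frac12e^{-y^2/2}$ for $y\ge1$, we have for large $y$
$$
-\log\mu^y([cy,\infty))\ge\tfrac12(e^{cy}-y)^2-\tfrac12y^2-\log2 .
$$
By (D.1), $\mathsf R(y)\ge e^{2cy}/4$ for large $y$. The variable $y=e^x+\zeta$ has no finite positive exponential moment, so $\mathbb E_\gamma\mathsf R=\infty$.

*(b)* If $q$ has risk at least $r/8$ for $G=g$, there is nothing to prove. Assume otherwise. We will modify $g$ on two sets of exponentially small prior mass. One produces data that steer $q$ into the other, where the true misfit is very large.

*Step 1: finding a direction.* For $G=g$ the posterior is $\mathcal N(y/2,I/2)$. If $\bar q(y)$ is the mean of $q^y$, then
$$
\mathrm{KL}\big(q^y\|\mathcal N(y/2,I/2)\big)\ge|\bar q(y)-y/2|^2 .
$$
Thus $D(x_0)=\mathbb E_{y\sim\mathcal N(x_0,I)}|\bar q(y)-y/2|^2$ has prior mean less than $r/8$. By Markov's inequality, $D\le r/7$ on a set of prior probability at least $1/8$. For large $r$, this set contains a point with $0.99\sqrt r\le|x_0|\le2\sqrt r$. Fix such a point.

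Put $\theta=x_0/|x_0|$ and $u=\langle\theta,x\rangle$. Let $\nu_0$ be the law of $x\sim q^y$ when $y\sim\mathcal N(x_0,I)$. Then
$$
\mathbb E_{\nu_0}u\ge|x_0|/2-\sqrt{r/7}\ge\sqrt r/9 .
$$
For large $r$, Jensen's inequality gives
$$
\mathbb E_{\nu_0}(u-\sqrt r/10)_+^2\ge1. \tag{D.3}
$$

*Step 2: constructing the model.* Let $\chi(u)$ equal one for $u\le-\sqrt r/20-1$, vanish for $u\ge-\sqrt r/20$, and be affine in between. With $K=e^{r/600}$, define
$$
G(x)=x+\chi(u)(x_0-x)+K(u-\sqrt r/10)_+\,\theta .
$$
The first perturbation has squared $H^1_\mu$ norm at most
$$
\mathbb E_\mu\big[(3|x_0-x|^2+2r)\mathbf 1_{u<-\sqrt r/20}\big]\le Cr\,e^{-r/800}.
$$
For $t\ge0$, we have $\mathbb E_\mu[(u-t)_+^2+\mathbf 1_{u>t}]\le e^{-t^2/2}$. The second perturbation therefore has squared norm at most $K^2e^{-r/200}=e^{-r/600}$. The supports are disjoint, so $\|G-g\|_{H^1_\mu}^2\le e^{-r/1000}$ for large $r$.

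*Step 3: bounding the risk.* We have $G=x_0$ on a set of prior mass $p=e^{-r/800+o(r)}$. Thus $\gamma\ge p\,\mathcal N(x_0,I)$ as measures, and the $x$-marginal of $\mathbb Q$ dominates $p\nu_0$. On $\{u>\sqrt r/10\}$ we have $\langle\theta,G\rangle\ge K(u-\sqrt r/10)$. By (D.3),
$$
\|\langle\theta,G\rangle\|_{\mathbb Q}^2\ge pK^2=e^{r/480+o(r)} .
$$
Meanwhile $\|\langle\theta,y\rangle\|_\gamma\le3$. The triangle inequality and (D.2) show that $\mathcal R(q)$ is exponentially large in $r$. In particular, it exceeds $r/8$ for all large $r$. ∎
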